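# Singular random vectors with the multi-panel Kendall plot of independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a random vector with continuous marginals must have independent components when all $2^d$ of its Kendall plots lie exactly on the diagonal. We show that the answer is negative for every $d\ge2$. In the bivariate case, the counterexample is concentrated on countably many smooth monotone curves. More generally, every piecewise analytic bivariate copula is a uniform limit of such singular copulas having exactly the same four Kendall functions. Consequently, no index built from the multi-panel Kendall plot characterizes independence among continuous random vectors, whatever shape conditions are imposed on the plots.

## 1. Introduction and Literature Review

Graphical summaries of dependence are useful only if one knows what an unremarkable picture rules out. In this paper, we study this question for the multi-panel Kendall plot and for the indices of dependence computed from it.

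The Kendall plot of Genest and Boies (2003) compares the distribution of $F(\boldsymbol X)$, where $\boldsymbol X\sim F$, with its counterpart under independence. This distribution identifies the copula within the Archimedean class; see Genest and Rivest (1993) for $d=2$ and Dietrich (2026) for $d\ge4$. It does not do so in general (Nelsen et al., 2003). Vexler, Afendras and Markatou (2019) proposed drawing one plot for each of the four sign changes of a pair. Afendras, Markatou and Vexler (2020), hereafter AMV, extended the proposal to $2^d$ panels in dimension $d$. Both papers combine the areas under the Kendall curves (AUK) into an index, and state that the index vanishes only under independence provided that some curve does not cross the diagonal.

The index keeps one number from each panel. Suppose instead that we keep the entire curves. *If every panel is exactly the diagonal, are the components independent?*

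The closest earlier examples concern the coefficient $D$ of Hoeffding (1948). Yanagimoto (1970) found a dependent pair with continuous marginals and $D=0$ by sweeping the mass of a parallelogram onto two of its sides. Even-Zohar (2020, Section 4) replaced the sides by monotone curves, gave a purely singular example, and used reflections to make Kendall's tau and Spearman's rho vanish as well. These constructions match finitely many numbers, whereas our question requires matching four distribution functions. Measures with finitely many prescribed projections have been studied in tomography (Gutmann et al., 1991), but here the projecting functions depend on the unknown measure.

We make two contributions. First, we prove that the mass of any piecewise analytic bivariate copula can be swept onto monotone curves without changing the value of the copula on those curves, and without changing the distributions of finitely many prescribed analytic statistics. Hence no such copula is determined by its four Kendall functions. Second, we answer the question above in every dimension, even when the plots of all sub-vectors are available. In particular, the statements about the AUK index quoted above do not hold.

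Section 2 fixes notation. Sections 3 and 4 state the results for $d=2$ and for general $d$. Sections 5 and 6 give consequences for the dependence axioms and for the empirical plots, and Section 7 concludes. The proofs are in the appendices.

## 2. Motivation and Notation

Let $\mathcal X_0^d$ be the class of random vectors in $\mathbb R^d$ with continuous marginals; a density is not required. For $\boldsymbol X\in\mathcal X_0^d$ and $s\in\{-,+\}^d$, let $F_s$ be the distribution function of $\boldsymbol X_s=\operatorname{diag}(s)\boldsymbol X$, and set
$$T_s=F_s(\boldsymbol X_s),\qquad K_s(t)=\mathbb P(T_s\le t).$$
Under independence, each Kendall function $K_s$ equals
$$K_\Pi(t)=t\sum_{j=0}^{d-1}\frac{(-\ln t)^j}{j!},\qquad 0<t\le 1.$$
The multi-panel Kendall plot consists of the $2^d$ curves $(K_s,K_\Pi)$. We call it *diagonal* if $K_s=K_\Pi$ for all $s$. The index of AMV is
$$I=c_d\Big\{\sum_s(\mathrm{AUK}_s-1/2)^2\Big\}^{1/2},\qquad \mathrm{AUK}_s=\mathbb E\{1-K_\Pi(T_s)\},$$
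where $c_d$ is a normalizing constant.

Write $\mu_C$ for the probability measure of a copula $C$, and let $\Pi(u,v)=uv$. If $(U,V)\sim C$, then $T_s=H_s^C(U,V)$, where
$$H^C_{++}=C,\quad H^C_{+-}=u-C,\quad H^C_{-+}=v-C,\quad H^C_{--}=1-u-v+C. \tag{2.1}$$

*Remark 2.1.* The following observation shows where a counterexample must be sought; it is not used in the proofs. For $d=2$ we have $\sum_s\mathrm{AUK}_s=3+\mathbb E\sum_sT_s\ln T_s$, whose empirical version Vexler et al. (2019) relate to a log-likelihood. Since $\mathbb E\sum_sT_s\ln H_s^\Pi(U,V)=4\int_0^1u\ln u\,du=-1$,
$$\sum_s(\mathrm{AUK}_s-1/2)=\mathbb E\sum_sT_s\ln\frac{T_s}{H_s^\Pi(U,V)}.$$
The right-hand side is an expected Kullback–Leibler divergence. A diagonal plot therefore forces $C(U,V)=UV$ almost surely, that is, Hoeffding's $D=0$. For absolutely continuous laws this implies independence (Hoeffding, 1948; Yanagimoto, 1970). Thus a counterexample must have a singular component and must agree with $\Pi$ on its own support.

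## 3. The bivariate case

We begin with the building block, which is a smooth version of Yanagimoto's example with a free function.

*Example 3.1.* Let $\omega\ge0$ be smooth and compactly supported in $(0,1)$, with $|\omega'|\le1/2$, and put
$$C(u,v)=uv+\tfrac12\{\omega(u)^2-(u+v-1)^2\}_+ .$$
In the lens $|u+v-1|<\omega(u)$, this is a function of $u$ plus a function of $v$, so the lens has no mass. Its two boundary curves $v=1-u\pm\omega(u)$ carry the masses $\omega(1\mp\omega')\,du$. Hence $C$ is a copula that equals $\Pi$ on its support. Its mirror image is a perturbation of $\Pi$ with the opposite sign.

**Definition 3.1.** A bivariate copula $C_0$ is *piecewise analytic* if it is real analytic on an open set $\Omega\subset(0,1)^2$ with $\mu_{C_0}(\Omega)=1$.

This class contains $\Pi$, the nondegenerate Gaussian, Clayton, Frank, Gumbel, Joe, Plackett and Farlie–Gumbel–Morgenstern copulas, and all checkerboard copulas.

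**Theorem 3.1.** *Let $C_0$ and $\Omega$ be as in Definition 3.1. Let $\Psi_1,\dots,\Psi_m$ be real analytic functions on $\Omega$, and let $\varepsilon>0$. There is a copula $C$ such that:*

*(a) $\mu_C$ is concentrated on countably many graphs of $C^\infty$ strictly monotone functions, all contained in $\Omega$, and $\mu_{C_0}(\operatorname{supp}\mu_C)=0$;*

*(b) $C=C_0$ on $\operatorname{supp}\mu_C$, and $|C-C_0|\le\varepsilon$ everywhere;*

*(c) each $\Psi_i(U,V)$ has the same distribution under $C$ as under $C_0$.*

Include the four functions $H_s^{C_0}$ among the $\Psi_i$. By (b) and (2.1), $H_s^C(U,V)=H_s^{C_0}(U,V)$ almost surely under $C$. Part (c) then gives the next result.

**Corollary 3.1.** *Every piecewise analytic copula is a uniform limit of purely singular copulas that have exactly its four Kendall functions. In particular, there is a pair $(U,V)$ with uniform marginals and a diagonal multi-panel Kendall plot whose support has Lebesgue measure zero, and for which the conditional distribution of either variable given the other is discrete.*

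*Remark 3.1.* For this pair, Hoeffding's $D$, Kendall's tau and Spearman's rho are zero, and so is the ordinate of the population chi-plot of Fisher and Switzer (1985). Adding $u+v$ and $u-v$ to the $\Psi_i$ also makes Spearman's footrule and Gini's gamma zero.

The proof of Theorem 3.1 places lenses in thin bands around a horizontal segment. Up to a small error, the effect of such lenses on the laws of the $\Psi_i$ depends only on finitely many moments in the vertical direction. Lenses of alternating signs allow these moments to be prescribed. The error is then cancelled by new lenses in a thinner band, and so on. Each correction loses derivatives, which we recover by smoothing, following the idea of Nash (1956).

## 4. Extension to higher dimensions

**Theorem 4.1.** *Let $d\ge2$. There are random vectors in $\mathcal X_0^d$, with uniform marginals, for which the vector and all its sub-vectors have diagonal multi-panel Kendall plots. Such a vector can be chosen to have either one of the following properties:*

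*(a) its support has Lebesgue measure zero, and its law is concentrated on countably many smooth manifolds of dimension $\lceil d/2\rceil$;*

*(b) no two of its components are independent.*

## 5. Consequences for the dependence axioms

Axiom $A_4$ of AMV requires a measure of dependence to vanish if and only if the components are independent. They consider the class $\mathcal X_1^d$, on which $K_s\ge K_\Pi$ or $K_s\le K_\Pi$ holds throughout $[0,1]$ for some $s$. They also consider its subclass $\mathcal X_2^d$, on which $K_s\le K_\Pi$ for at least two values of $s$.

The vectors of Theorem 4.1 belong to $\mathcal X_2^d$. Indeed, they satisfy every condition on the plots that independent vectors satisfy. This proves the following.

**Proposition 5.1.** *Let $d\ge2$, and let $\delta(\boldsymbol X)$ depend only on the multi-panel Kendall plots of $\boldsymbol X$ and of its sub-vectors. Then $\delta$ violates Axiom $A_4$ on $\mathcal X_2^d$. The same holds on every subclass of $\mathcal X_0^d$ that is defined by conditions on these plots and contains the independent vectors.*

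*Remark 5.1.* Taking $\delta=I$ gives counterexamples to Propositions 5.1(b) and 5.2(a) of AMV, and to the second assertion of Proposition 4 in the arXiv version of Vexler et al. (2019). The argument in AMV passes from $K_s=K_\Pi$, for one $s$, to independence. Theorem 4.1 shows that this step fails even when equality holds for all $s$.

## 6. The empirical Kendall plots

Consider a random sample of size $n$ from $\boldsymbol X$. Let $\hat T_{i,s}$ be the empirical distribution function of the sign-changed sample, evaluated at its $i$th point. Let $\mathbb K_{n,s}$ be the empirical distribution function of $\hat T_{1,s},\dots,\hat T_{n,s}$, and let $\hat I_n$ be the corresponding plug-in estimator of $I$.

**Proposition 6.1.** *For the vectors of Theorem 4.1, $\mathbb E\,\mathbb K_{n,s}(t)$ equals its value under independence for all $n$, $s$ and $t$. Moreover, $\sup_t|\mathbb K_{n,s}(t)-K_\Pi(t)|\to0$ and $\hat I_n\to0$ almost surely.*

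The points with $\hat T_{i,s}=1/n$ are the Pareto minima of the sign-changed sample. Thus, for $d=2$, the expected number of Pareto-optimal points is $1+1/2+\dots+1/n$ in each of the four directions and for every $n$, just as under independence.

## 7. Concluding Remarks and Discussion

Kendall functions evaluate a distribution function only at points drawn from that distribution. We have shown that this leaves room to move all the mass of a piecewise analytic copula onto curves without changing any panel. The coefficients of Blum, Kiefer and Rosenblatt (1961) and of Bergsma and Dassios (2014) also evaluate it elsewhere, and they do detect the dependence in Corollary 3.1.

Our examples are at maximal total variation distance from $C_0$ but close to it in the uniform distance. We do not know how large $\sup|C-\Pi|$ can be for a diagonal plot. Nor do we know whether, for $d\ge3$, a dependent vector with a diagonal plot can have independent components within every proper sub-vector.

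## Appendix A. Sweepings

Fix $C_0$, $\Omega$ and the $\Psi_i$ as in Theorem 3.1. Write $\mu_0=\mu_{C_0}$, and let $\rho_0=\partial_u\partial_vC_0$ be its density on $\Omega$.

**Definition A.1.** A *sweeping* is a pair $(O,\sigma)$ with the following properties. The set $O\subset\Omega$ is open. The measure $\sigma$ is finite, nonnegative, and concentrated on countably many smooth strictly monotone graphs contained in $\partial O\cap\Omega$. The *potential*
$$h(u,v)=(\sigma-\mu_0|_O)([0,u]\times[0,v])$$
vanishes on $[0,1]^2\setminus O$. The sweeping is *neutral* if each $\Psi_i$ maps $\sigma$ and $\mu_0|_O$ to the same measure.

We use three elementary facts.

(S1) Since $h(u,1)=h(1,v)=0$, the measures $\sigma$ and $\mu_0|_O$ have the same marginals. In particular, they have the same mass, and $|h|\le\mu_0(O)$.

(S2) Countably many sweepings $(O_n,\sigma_n)$ with disjoint $O_n$ give a sweeping $(\bigcup O_n,\sum\sigma_n)$, whose potential is $\sum h_n$. Indeed, $\partial O_n$ meets none of the open sets $O_{n'}$, and the sum of measures converges in total variation by (S1). The union is neutral if every term is.

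(S3) If $\bar O\subset\Omega$ and $\Phi$ is smooth near $\bar O$, then cutting off $\Phi$ and applying Fubini's theorem gives
$$\int\Phi\,d(\sigma-\mu_0|_O)=\iint h\,\partial_u\partial_v\Phi\,du\,dv .$$

These statements are unaffected by smooth increasing changes of the individual coordinates. The core of the argument is the following local result, proved in Appendix C.

**Proposition A.1.** *Let $m\ge1$. Suppose that, on a segment $[u_1,u_2]\times\{v_0\}\subset\Omega$, none of the functions*
$$\rho_0,\qquad\partial_u\Psi_i,\qquad\partial_v\Psi_i,\qquad\frac{\partial(\Psi_i,\Psi_{i'})}{\partial(u,v)}\quad(i\ne i') \tag{A.1}$$
*has a zero. Let $Q=(u_1,u_2)\times(v_0-\delta,v_0+\delta)$. For every sufficiently small $\delta>0$, there is a neutral sweeping with $O\subset Q$, $\mu_0(\partial O)=0$ and $\mu_0(O)\ge\mu_0(Q)/200$.*

## Appendix B. Useful results

Throughout this appendix we assume the hypotheses of Proposition A.1.

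### B.1. Coordinates and notation

Put $\kappa=\frac16\int_{u_1}^{u_2}\rho_0(u,v_0)\,du$ and use the analytic coordinates
$$x=-3+\kappa^{-1}\int_{u_1}^u\rho_0(u',v_0)\,du',\qquad y=\kappa(v-v_0).$$
The segment becomes $J\times\{0\}$, where $J=[-3,3]$. The density $\rho(x,y)$ of $\mu_0$ satisfies $\rho(x,0)=1$.

Near the segment, define analytic functions $\psi_i$ by $\Psi_i(x,y)=\Psi_i(\psi_i(x,y),0)$. Then $\psi_i(x,0)=x$. By (A.1), the numbers $a_i(x)=\partial_y\psi_i(x,0)$ are nonzero and pairwise distinct for each $x\in J$. Fix a strip $S=[-2,2]\times[-y_0,y_0]$ so thin that every $\psi_i$ maps it into $(-3,3)$.

For $\mathbf G=(G_1,\dots,G_m)\in C^\infty(J)^m$, define on $S$
$$\Theta_{\mathbf G}=\partial_x\partial_y\sum_{i=1}^mG_i(\psi_i).$$
By (S3), a sweeping contained in $S$ is neutral if
$$\iint h\,\Theta_{\mathbf G}\,dx\,dy=0\quad\text{for all }\mathbf G. \tag{B.1}$$

By the chain rule, the $j$th Taylor coefficient of $\Theta_{\mathbf G}$ in $y$ is
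$$P_j\mathbf G=\frac1{j!}\,\partial_y^j\Theta_{\mathbf G}(\cdot,0)=\frac1{j!}\sum_{i=1}^ma_i^{j+1}G_i^{(j+2)}+\text{terms of lower order}. \tag{B.2}$$
Here $P_j$ is an ordinary differential operator with analytic coefficients on all of $J$. Let $P_j^*$ be its formal adjoint, and let $\langle\cdot,\cdot\rangle$ be the $L^2(J)$ pairing of vector functions.

Call $\mathbf G$ *trivial* if $\Theta_{\mathbf G}=0$ on $S$. Call $\mathbf R\in C^\infty(J)^m$ *admissible* if it is supported in $[-2,2]$ and $\langle\mathbf R,\mathbf G\rangle=0$ for every trivial $\mathbf G$.

Let $\|f\|_q=\max_{j\le q}\sup|f^{(j)}|$. For $0<\ell\le1$, we write $f=O_\ell(a)$ if $\|f\|_q\le c_q\,a\,\ell^{-q}$ for all $q\ge0$, with constants independent of the varying parameters. The class $O_\ell(1)$ is closed under products and under composition with a fixed smooth function on a compact set. If $f$ and $\phi'$ are $O_\ell(1)$ and $\phi'\ge1/2$, then $f\circ\phi^{-1}=O_\ell(1)$, because differentiation in the new variable is $(1/\phi')\partial_x$.

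### B.2. The linear problem

The first step of the next proof is the classical Vandermonde argument for abelian relations of planar webs (Blaschke and Bol, 1938).

**Lemma B.1.** *There is an integer $k\ge m-1$ with the following property. For $\mathbf M=(M_0,\dots,M_k)$, put $L\mathbf M=\sum_{j=0}^kP_j^*M_j$. If $1\le b\le2$ and $\mathbf R$ is admissible and supported in $[-b,b]$, then $\mathbf R=L\mathbf M$ for a smooth $\mathbf M$ supported in $[-b,b]$ with*
$$\|\mathbf M\|_q\le c_q\|\mathbf R\|_q\quad\text{for all }q\ge0.$$
*The constants do not depend on $b$ or $\mathbf R$.*

*Proof.* Consider the square system $\mathcal P\mathbf G=(\partial_x^{m-1-j}P_j\mathbf G)_{j=0}^{m-1}$. By (B.2), it has order $m+1$ and leading matrix $(a_i^{j+1}/j!)$, which is invertible throughout $J$. Hence Cauchy problems for $\mathcal P$ and $\mathcal P^*$ are uniquely solvable on $J$, and $\ker\mathcal P$ is a finite-dimensional space of analytic functions.

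Let $\mathcal N_n=\{\mathbf G:P_0\mathbf G=\dots=P_n\mathbf G=0\text{ on }J\}$. These spaces decrease, and $\mathcal N_{m-1}\subset\ker\mathcal P$. We can therefore choose $k\ge m-1$ with $\mathcal N_k=\bigcap_n\mathcal N_n$. If $\mathbf G\in\mathcal N_k$, then $\Theta_{\mathbf G}$ is analytic and all its $y$-derivatives vanish at $y=0$. So $\mathbf G$ is trivial.

Consider the functionals $\mathbf G\mapsto\langle L\mathbf M,\mathbf G\rangle$ on $\mathcal N_{m-1}$, for $\mathbf M\in C_c^\infty(-1,1)^{k+1}$. They form a linear space whose common kernel is $\mathcal N_k$, by analyticity. They are therefore exactly the functionals that vanish on $\mathcal N_k$, and $\langle\mathbf R,\cdot\rangle$ is one of them. A fixed linear right inverse on this finite-dimensional space gives $\mathbf M^\sharp\in C_c^\infty(-1,1)^{k+1}$ such that $\|\mathbf M^\sharp\|_q\le c_q\|\mathbf R\|_0$ for all $q$, and $\mathbf R^\flat=\mathbf R-L\mathbf M^\sharp$ is orthogonal to $\mathcal N_{m-1}$.

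Solve $\mathcal P^*\mathbf w=\mathbf R^\flat$ with zero Cauchy data at $-3$. Put $M_j^\flat=(-\partial_x)^{m-1-j}w_j$ for $j<m$, and $M_j^\flat=0$ otherwise. Then $L\mathbf M^\flat=\mathbf R^\flat$, and $\mathbf M^\flat=0$ on $[-3,-b]$. Gronwall's inequality and differentiation of the equation give $\|\mathbf w\|_{q+m+1}\le c_q\|\mathbf R\|_q$.

It remains to show that $\mathbf M^\flat=0$ on $(b,3)$. Take $\mathbf F\in C_c^\infty(b,3)^m$ and solve $\mathcal P\mathbf G=(\partial_x^{m-1-j}F_j)_{j<m}$ with zero Cauchy data at $3$. Each $P_j\mathbf G-F_j$ is a polynomial that vanishes near $3$, so $P_j\mathbf G=F_j$. Let $\tilde{\mathbf G}\in\ker\mathcal P$ agree with $\mathbf G$ on $[-3,b]$. For $j<m$, the polynomial $P_j\tilde{\mathbf G}$ vanishes on $[-3,b]$, so $\tilde{\mathbf G}\in\mathcal N_{m-1}$. Since $\mathbf M^\flat$ vanishes near $-3$ and $\mathbf G$ vanishes near $3$, integration by parts gives
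$$\sum_{j<m}\int M_j^\flat F_j=\langle\mathbf R^\flat,\mathbf G\rangle=\langle\mathbf R^\flat,\tilde{\mathbf G}\rangle=0 .$$
As $\mathbf F$ is arbitrary, $\mathbf M=\mathbf M^\sharp+\mathbf M^\flat$ has the required support. ∎

### B.3. Lenses

Fix $k$ as in Lemma B.1 and put $B=10(k+3)$. We rescale by $y=\eta z$, where $\eta$ is small. For a *sign* $\xi=\pm1$ and a *centre* $\beta$ with $|\beta|\le B-10$, define on $J\times[-B,B]$
$$g(x,z)=\tfrac12(z-\beta)^2+\xi\int_0^x\!\!\int_0^z\rho(x',\eta z')\,dz'\,dx'.$$
For small $|\eta|$ we have $g_{zz}\ge1/2$, and $g(x,\cdot)$ has a unique minimum $z_*(x)=\beta-\xi x+O(\eta)$. Set
$$\zeta(x,z)=(z-z_*)\Big\{2\int_0^1(1-t)\,g_{zz}\big(x,z_*+t(z-z_*)\big)\,dt\Big\}^{1/2}.$$
Then $\zeta^2/2=g(x,z)-g(x,z_*(x))$. The function $\zeta$ is smooth in $(x,z,\beta,\eta)$ and equals $z-\beta+\xi x$ at $\eta=0$. Thus, for small $|\eta|$, we have $\zeta_z\ge1/2$ and $\xi\zeta_x\ge3/4$. For $|\zeta|\le1$ there is a smooth inverse
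$$z=Z(x,\zeta)=\beta-\xi x+\zeta+O(\eta). \tag{B.3}$$

A *width* is a smooth function $\omega\ge0$ supported in $[-3/2,3/2]$ with $|\omega'|\le1/2$; note that $\omega<1$. For small $\eta>0$, the associated *lens at scale $\eta$* is
$$O=\{(x,\eta z):|\zeta(x,z)|<\omega(x)\}.$$
It lies in $S$, and $|z-\beta|<5$ on it.

**Lemma B.2.** *A lens is the open set of a sweeping, with potential $h=\frac12\xi\eta\,(\omega^2-\zeta^2)\mathbf 1_O$.*

*Proof.* The function $h$ is Lipschitz with compact support, and $\partial_xh=\xi\eta(\omega\omega'-\zeta\zeta_x)\mathbf 1_O$. Differentiate this in $y$ in the sense of distributions. Inside $O$ we obtain $-\xi g_{xz}=-\rho$. The jump across the boundary graph $\zeta=\pm\omega$ contributes the measure $\eta\,\omega\,\xi(\zeta_x\mp\omega')\,dx$ on that graph. This measure is nonnegative because $\xi\zeta_x>|\omega'|$.

Hence $\partial_x\partial_yh=\sigma-\mu_0|_O$ with $\sigma\ge0$. Being continuous with compact support, $h$ is the distribution function of this signed measure. The graphs have slopes $dz/dx=-(\zeta_x\mp\omega')/\zeta_z\ne0$, and their parts over $\{\omega>0\}$ lie in $\partial O$. ∎

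The substitution $\zeta=t\omega(x)$ gives, for continuous $\Theta$,
$$\int h(x,y)\,\Theta(x,y)\,dy=\eta^2\int_{-1}^1A_t(x)\,\Theta\big(x,\eta Z_t(x)\big)\,dt, \tag{B.4}$$
where
$$Z_t=Z(x,t\omega),\qquad A_t=\tfrac12\xi(1-t^2)\,\omega^3\,(\partial_\zeta Z)(x,t\omega).$$
In particular, the *moments* of the lens are
$$M_j(x)=\int h(x,y)\,y^j\,dy=\eta^{j+2}\,\xi\,\omega(x)^3f_j\big(x,\omega(x),\eta\big),\qquad0\le j\le k. \tag{B.5}$$
The functions $f_j$ are smooth, also in $\beta$, and $f_j(x,0,0)=\frac23(\beta-\xi x)^j$.

For $p=0,\dots,k+1$, take the centre $\beta_p=10(p+1)$ and the sign $\xi_p=(-1)^p$, and denote the corresponding functions $f_j$ by $f_{jp}$. Whatever their widths, these $k+2$ lenses are disjoint and lie in the band $\eta<y<B\eta$.

**Lemma B.3.** *There are $\gamma>0$ and positive smooth functions $\alpha_p(x,\chi,\boldsymbol\theta,\eta)$ on $J\times[-\gamma,\gamma]^{k+3}$, where $\boldsymbol\theta=(\theta_0,\dots,\theta_k)$, such that*
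$$\sum_{p=0}^{k+1}\xi_p\,\alpha_p^3\,f_{jp}(x,\chi\alpha_p,\eta)=\theta_j,\qquad0\le j\le k.$$

*Proof.* Fix $\alpha_0=1$. At $(\chi,\boldsymbol\theta,\eta)=0$ the system is $\sum_p\xi_p\alpha_p^3z_p^j=0$, with nodes $z_p=\beta_p-\xi_px$ that increase strictly in $p$. It is solved by taking $\xi_p\alpha_p^3$ proportional to the divided-difference weights $\prod_{p'\ne p}(z_p-z_{p'})^{-1}$. These weights alternate in sign, so all the $\alpha_p$ are positive.

At this solution, the Jacobian with respect to $\alpha_1,\dots,\alpha_{k+1}$ is $(2\xi_p\alpha_p^2z_p^j)$, which is invertible. The implicit function theorem applies along the compact interval $J$, and its local solutions patch together by uniqueness. ∎

Consequently, if $\chi(x)$ and $\boldsymbol\theta(x)$ are such that
$$\omega_p(x)=\chi(x)\,\alpha_p\big(x,\chi(x),\boldsymbol\theta(x),\eta\big),\qquad p=0,\dots,k+1, \tag{B.6}$$
are widths, then the $j$th moments of the $k+2$ lenses add up to $\eta^{j+2}\chi^3\theta_j$.

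**Lemma B.4.** *Consider a lens at a sufficiently small scale $\eta$, with potential $h$, moments $\mathbf M$, and a width satisfying $\omega'=O_\ell(1)$. Then*
$$\iint h\,\Theta_{\mathbf G}=\langle L\mathbf M+\mathbf R,\mathbf G\rangle\quad\text{for all }\mathbf G,$$
*where $\mathbf R$ is admissible, is supported within distance $c\eta$ of $\operatorname{supp}\omega$, and satisfies $\mathbf R=O_\ell(\eta^{k+3}\ell^{-k-3})$.*

*Proof.* Taylor's formula gives
$$\Theta_{\mathbf G}(x,y)=\sum_{j=0}^ky^jP_j\mathbf G(x)+\frac{y^{k+1}}{k!}\int_0^1(1-\tau)^k(\partial_y^{k+1}\Theta_{\mathbf G})(x,\tau y)\,d\tau .$$
The sum contributes $\langle L\mathbf M,\mathbf G\rangle$. The function $\partial_y^{k+1}\Theta_{\mathbf G}$ is a combination of the $G_i^{(n)}(\psi_i)$, $n\le k+3$, with fixed smooth coefficients. By (B.4), the remainder thus contributes $\eta^{k+3}$ times an integral, over $(t,\tau)\in[-1,1]\times[0,1]$, of finitely many terms
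$$\int Y(x)\,G_i^{(n)}(\phi(x))\,dx,\qquad\phi(x)=\psi_i\big(x,\tau\eta Z_t(x)\big).$$

Here $Y$ is smooth and supported in $\operatorname{supp}\omega$, and both $Y$ and $\phi'$ are $O_\ell(1)$, uniformly in $(t,\tau)$. Since $|\omega'|\le1/2$, we also have $\phi=x+O(\eta)$ and $\phi'=1+O(\eta)$. Changing variables and integrating by parts turns the term into
$$\int G_i\,(-\partial_x)^n\big\{(Y/\phi')\circ\phi^{-1}\big\}\,dx .$$
The factor multiplying $G_i$ is $O_\ell(\ell^{-n})$ and has the stated support. Summing and integrating these factors defines $\mathbf R$.

If $\mathbf G$ is trivial, then both $\iint h\,\Theta_{\mathbf G}$ and $\langle L\mathbf M,\mathbf G\rangle$ vanish. Hence $\mathbf R$ is admissible. ∎

### B.4. One correction step

Put $N=k+11$ and $r=N(k+2)+9$. Call a smooth $\mathbf M=(M_0,\dots,M_k)$ *$\ell$-small* if
$$\|\mathbf M\|_0\le\ell^{r-2}\quad\text{and}\quad\|\mathbf M\|_r\le\ell^{-1}.$$

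**Lemma B.5.** *There are constants $\Lambda\ge B$ and $\ell_*>0$ with the following property. Let $0<\ell\le\ell_*$ and $1\le b\le5/4$, and let $\mathbf M$ be $\ell$-small and supported in $[-b,b]$. Then there are $k+2$ disjoint lenses in the band $\ell^N<y<B\ell^N$, with total potential $h$, and an $(\ell/\Lambda)$-small $\mathbf M^+$ supported in $[-b-3\ell,b+3\ell]$, such that*
$$\iint h\,\Theta_{\mathbf G}=\langle L\mathbf M-L\mathbf M^+,\mathbf G\rangle\quad\text{for all }\mathbf G. \tag{B.7}$$

*Proof.* All constants below are independent of $\ell$, $b$ and $\mathbf M$. Fix $\varphi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,r-1$. Let $\bar{\mathbf M}$ be the convolution of $\mathbf M$ with $\ell^{-1}\varphi(\cdot/\ell)$. It is supported in $[-b-\ell,b+\ell]$, and
$$\bar{\mathbf M}=O_\ell(\ell^{r-2}),\qquad\|\mathbf M-\bar{\mathbf M}\|_0\le c\ell^r\|\mathbf M\|_r\le c\ell^{r-1},\qquad\|\mathbf M-\bar{\mathbf M}\|_r\le c\ell^{-1}. \tag{B.8}$$

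Choose a smooth $\chi\ge0$ that equals $\ell^2$ on $[-b-\ell,b+\ell]$, is supported in $[-b-2\ell,b+2\ell]$, and is $O_\ell(\ell^2)$. Set
$$\eta=\ell^N,\qquad\theta_j=\eta^{-j-2}\ell^{-6}\bar M_j .$$
Since $r-2-N(k+2)-6=1$, we have $\boldsymbol\theta=O_\ell(\ell)$. For small $\ell$, the functions (B.6) are therefore defined and are $O_\ell(\ell^2)$. Thus $\omega_p'=O_\ell(\ell)$, and they are widths. The resulting lenses have total moments $\eta^{j+2}\chi^3\theta_j=\bar M_j$.

By Lemma B.4, $\iint h\,\Theta_{\mathbf G}=\langle L\bar{\mathbf M}+\mathbf R,\mathbf G\rangle$, where $\mathbf R$ is admissible, is supported in $[-b-3\ell,b+3\ell]$, and satisfies
$$\mathbf R=O_\ell\big(\ell^{N(k+3)-k-3}\big)=O_\ell(\ell^{r-1}).$$
By Lemma B.1, $\mathbf R=L\tilde{\mathbf M}$ with $\tilde{\mathbf M}=O_\ell(\ell^{r-1})$ supported in the same interval.

Put $\mathbf M^+=\mathbf M-\bar{\mathbf M}-\tilde{\mathbf M}$. Then (B.7) holds, and (B.8) gives
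$$\|\mathbf M^+\|_0\le c\ell^{r-1},\qquad\|\mathbf M^+\|_r\le c\ell^{-1}.$$
Take $\Lambda=\max(c,B)$ and require also $\ell_*\le\Lambda^{1-r}$. Then $\mathbf M^+$ is $(\ell/\Lambda)$-small. ∎

## Appendix C. Proofs of the main results

*Proof of Proposition A.1.* In the coordinates of Appendix B, $Q=(-3,3)\times(-B\eta,B\eta)$ with $\eta=\kappa\delta/B$. Fix smooth functions $\chi_0,\chi_1\colon J\to[0,1]$. The first equals one on $[-1/4,1/4]$ and is supported in $[-1/2,1/2]$. The second equals one on $[-1/2,1/2]$ and is supported in $[-3/4,3/4]$.

*Step 1: sweeping a fixed fraction.* For small $\lambda>0$, take lenses at scale $\eta$ with sign $+1$, width $\lambda^2\chi_0$, and centres
$$-10-3\lambda^2n,\qquad n=0,1,\dots,\lfloor(B-20)/(3\lambda^2)\rfloor.$$
Write their total $j$th moment as $-\eta^{j+2}\lambda^3\theta_j$. There are $O(\lambda^{-2})$ lenses, so (B.5) gives $\|\boldsymbol\theta\|_q\le c_q\lambda$, uniformly in small $\eta$. Moreover, $\boldsymbol\theta$ is supported in $[-1/2,1/2]$.

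Add the $k+2$ lenses (B.6) with this $\boldsymbol\theta$ and with $\chi=\lambda\chi_1$. Since $\|\omega_p\|_q\le c_q\lambda$, we can fix $\lambda$, independently of $\eta$, so that the $\omega_p$ are defined and are widths. The moments of the whole finite family then add up to zero.

For small $\eta$, (B.3) shows that the lenses with negative centres are disjoint and lie in $-B\eta<y<0$. Each has mass at least $\lambda^2\eta\{1+O(\eta)\}$. As $B\ge30$, their total mass is at least $(B\eta/9)\{1+O(\eta)\}$. Since $\mu_0(Q)=12B\eta\{1+O(\eta)\}$, this exceeds $\mu_0(Q)/200$ for small $\eta$.

*Step 2: removing the error.* Let $h^0$ be the total potential of the lenses in Step 1. Lemma B.4 with $\ell=1$, followed by Lemma B.1, gives $\mathbf M^1$ supported in $[-1,1]$ such that
$$\iint h^0\,\Theta_{\mathbf G}=-\langle L\mathbf M^1,\mathbf G\rangle,\qquad\|\mathbf M^1\|_r\le c\eta^{k+3}.$$
Put $\ell_n=\Lambda^{1-n}(\eta/B)^{1/N}$ for $n\ge1$. Since $N(k+3)>r$, for small $\eta$ the vector $\mathbf M^1$ is $\ell_1$-small. We may also assume $\ell_1\le\ell_*$ and $3\sum_n\ell_n\le1/4$.

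Apply Lemma B.5 repeatedly. At stage $n$ it produces lenses with total potential $h^n$ and an $\ell_{n+1}$-small vector $\mathbf M^{n+1}$, whose support stays in $[-5/4,5/4]$. The bands $\ell_n^N<y<B\ell_n^N$ are disjoint because $\Lambda\ge B$. They lie in $0<y<\eta$, which Step 1 left unused. By (S2), all the lenses together form a sweeping $(O,\sigma)$ with $O\subset Q$ and potential $h=\sum_{n\ge0}h^n$.

The identities (B.7) telescope to
$$\iint(h^0+\dots+h^n)\,\Theta_{\mathbf G}=-\sum_{j=0}^k\int M_j^{n+1}\,P_j\mathbf G .$$
The right-hand side tends to zero because $\|\mathbf M^{n+1}\|_0\to0$. The series for $h$ converges uniformly by (S1). Hence (B.1) holds, and the sweeping is neutral.

Finally, the lenses accumulate only on $y=0$. So $\partial O$ lies in that line and countably many smooth graphs, and $\mu_0(\partial O)=0$. ∎

*Proof of Theorem 3.1.* Add $u+v$ to the $\Psi_i$. Discard the components of $\Omega$ on which $\rho_0\equiv0$. From each remaining component, remove the zeros of those functions in (A.1) that do not vanish identically on it. By analyticity, this leaves an open set $\Omega_1$ with $\mu_0(\Omega_1)=1$.

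By the rank theorem, each point of $\Omega_1$ has a neighbourhood with the following property. A nonempty subfamily of the $\Psi_i$ satisfies the nonvanishing conditions (A.1) there, and every other $\Psi_i$ is a function of $u$, of $v$, or of one member of the subfamily. Call such a neighbourhood *good*. By (S1), a sweeping compactly contained in a good neighbourhood is neutral as soon as it is neutral for the subfamily.

Suppose that an open set $\Omega_n\subset\Omega_1$ has been defined. Up to a null set, it is a countable disjoint union of open dyadic squares of mass at most $\varepsilon$, each with closure in $\Omega_n$ and in a good neighbourhood. For each square, Proposition A.1 applies to every horizontal segment that crosses it. Vitali's covering theorem, applied in the variable $v$, decomposes the square, up to a null set, into countably many disjoint rectangles $Q$ carrying neutral sweepings $(O_Q,\sigma_Q)$ as in that proposition.

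Put $O_n=\bigcup_QO_Q$ and $\Omega_{n+1}=\bigcup_Q(Q\setminus\bar O_Q)$. These are disjoint open subsets of $\Omega_n$, and
$$\mu_0(\Omega_{n+1})=\mu_0(\Omega_n)-\mu_0(O_n)\le\tfrac{199}{200}\,\mu_0(\Omega_n).$$
By (S2), the sweepings from all stages combine into a neutral sweeping $(O,\sigma)$ with $\mu_0(O)=1$. By (S1) and disjointness, its potential satisfies $|h|\le\varepsilon$.

Thus $\sigma$ is a probability measure with distribution function $C=C_0+h$. Since $h$ vanishes on the boundary of the unit square, $C$ is a copula. Since $O$ is open and $\sigma(O)=0$, the support of $\sigma$ is disjoint from $O$. This gives (a) and (b), and neutrality gives (c). ∎

*Proof of Theorem 4.1.* (a) Concatenate $\lfloor d/2\rfloor$ independent copies of the pair in Corollary 3.1, and append an independent uniform variable if $d$ is odd. For any sub-vector and any signs, $T_s$ is a product of independent factors, one from each block that the sub-vector meets. Each factor is uniform or is distributed as a product of two independent uniforms, according to the number of coordinates taken from that block. Hence the plot is diagonal. The other claims follow from Theorem 3.1(a).

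(b) Choose pairwise disjoint open intervals $\Gamma_e\subset(0,1)$, indexed by the pairs $e\subset\{1,\dots,d\}$. For $C_0=\Pi$ and the four functions $H_s^\Pi$, the functions (A.1) vanish only on the lines $u=v$ and $u+v=1$. Proposition A.1 therefore gives neutral sweepings $(O_e,\sigma_e)$ with $\emptyset\ne\bar O_e\subset\Gamma_e^2$. Let $h_e$ be their potentials, and put $\nu_e=\sigma_e-\mathrm{Leb}|_{O_e}$.

Draw $\boldsymbol U$ uniformly from $[0,1]^d$, and call $e$ *active* if $\boldsymbol U_e\in O_e$. Active pairs are disjoint because the $\Gamma_e$ are. Obtain $\boldsymbol X$ by replacing each active $\boldsymbol U_e$ with an independent draw from the normalized measure $\sigma_e$. Write each replacement operator as the identity plus a difference, expand the product over active pairs, and integrate over $\boldsymbol U$. This shows that the law of $\boldsymbol X$ is
$$\sum_{\mathcal M}\Big(\bigotimes_{e\in\mathcal M}\nu_e\Big)\otimes\mathrm{Leb}, \tag{C.1}$$
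where $\mathcal M$ runs over all sets of disjoint pairs, including the empty set, and Lebesgue measure acts on the remaining coordinates.

Each $\nu_e$ has zero marginals. Hence $\boldsymbol X_e$ has law $\mathrm{Leb}+\nu_e$, which has uniform marginals and gives no mass to $O_e$. So every pair is dependent, and $h_e(\boldsymbol X_e)=0$ almost surely.

Fix an index set $A$ and signs $s$, and write $x^+=x$ and $x^-=1-x$. Use (C.1) to compute the corresponding orthant probability at a point $\boldsymbol x$. Each $e\in\mathcal M$ contributes the factor $\pm h_e(\boldsymbol x_e)$ if $e\subset A$, and zero otherwise. At $\boldsymbol x=\boldsymbol X$ only the empty $\mathcal M$ survives, so
$$T_s=\prod_{i\in A}X_i^{s_i}\quad\text{almost surely}.$$

Now integrate a bounded function of this product against a term of (C.1) with $\mathcal M\ne\emptyset$, starting with some $e\in\mathcal M$. In the variables $\boldsymbol x_e$, the integrand is constant, a function of one coordinate, or a function of one of the four products in (2.1) with $C=\Pi$. Its $\nu_e$-integral is zero in each case. Thus $T_s$ has the same law as under independence. ∎

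*Proof of Proposition 6.1.* Let $T_{i,s}$ be the value of $T_s$ at the $i$th observation. Given that observation, $n\hat T_{i,s}-1$ is binomial with parameters $n-1$ and $T_{i,s}$. Hence the law of $\hat T_{i,s}$ depends only on $n$ and $K_s=K_\Pi$, which proves the first claim.

By the multivariate Glivenko–Cantelli theorem, $\max_i|\hat T_{i,s}-T_{i,s}|\to0$ almost surely. The $T_{i,s}$ are independent with the continuous distribution function $K_\Pi$, so $\mathbb K_{n,s}\to K_\Pi$ uniformly, almost surely. Each estimated area therefore tends to $1/2$, and $\hat I_n\to0$. ∎
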